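# Necessary optimality conditions for evolution systems and wave equations with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Pontryagin maximum principle and a relaxation theorem for semilinear systems with additive control and a convex state constraint whose interior is nonempty only in a smaller space $Y$. For an arbitrary strongly continuous semigroup, $Y$ may be as small as the domain of the generator. This requires that the nonlinearity take values in $Y$ and that the controls mapped into $Y$ be dense in the convexified control set. The principle is normal under a linearized Slater condition. We apply it to the sine-Gordon equation with pointwise bounds on the state, in dimension at most three with controls acting on any open set, and in every dimension with controls acting on the whole domain. In both cases the closed convex hull of the control set is assumed to have interior points in $L^2$, and the adjoint state, restricted to the control region, is integrable in time with values in $L^2$. For pointwise control bounds in dimension at most three it is a measure, and a three dimensional example with smooth data shows that it need not be a function.

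*2020 Mathematics Subject Classification.* 49K20, 49K27, 49J45, 35L71.

*Key words and phrases.* Maximum principle, pointwise state constraints, semilinear wave equation, relaxation, normality.

## 1. Introduction

Most proofs of the maximum principle under state constraints in infinite dimension use an interior point of the constraint, in a space where all trajectories are continuous; see the books [6, 14]. For parabolic equations this is compatible with pointwise bounds, because the equation makes the state a continuous function, and a rich theory has followed [3, 4, 19]. In the abstract semigroup setting, Frankowska, Marchini and Mazzola [10] proved a maximum principle and its normality for closed invariant constraints under an inward pointing condition, building on [8, 9]. They note the price: the constraint must have nonempty interior in the state space. Thus they impose positivity on a heat equation in one space dimension, while for the three dimensional sine-Gordon equation they can only bound the energy. The same obstacle is discussed, for economic models, in [2].

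For wave equations the obstacle cannot be removed by changing the state space. In dimension $N\ge2$ the fundamental solution is not square integrable, so a control that is bounded in $L^2$ may produce an unbounded state. The constraint $y\le\psi$ then has no interior point in any natural space containing all the states. Our aim is to prove the maximum principle in this situation.

In a Banach space $X$ we consider the control system
$$\dot x(t)=Ax(t)+f(t,x(t))+B\big(\varphi(t,x(t))+u(t)\big),\qquad x(0)=x_0, \tag{1.1}$$
on $I=[0,1]$, under the constraints
$$u(t)\in U\quad\text{a.e.},\qquad G(t,x(t))\le0\quad\forall\,t\in I, \tag{1.2}$$
and the problem
$$\text{minimize }\{g(x):\ (x,u)\text{ satisfies (1.1), (1.2)}\}. \tag{1.3}$$
Here $A$ generates a strongly continuous semigroup, $U$ is a closed bounded subset of a Hilbert space $H$, and $G(t,\cdot)$ is convex with values in $\mathbb R\cup\{+\infty\}$. The constraint is required to have interior points only in a smaller space $Y\subset X$, in which $f$ takes its values. The trajectories, including the optimal one, need not lie in $Y$. We work under one of two hypotheses.

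- $Y$ contains $D(A)$, $\varphi=0$, and the controls that $B$ maps into $Y$ are dense in $\overline{\rm co}\,U$.
- $\overline{\rm co}\,U$ has interior points, and there are smoothing operators with values in $Y$, compatible with $A$, $B$ and $G$.

Our main result, Theorem 4.1, provides $\lambda\in\{0,1\}$ and a multiplier $\gamma$, not both zero, and an adjoint state $z:I\to Y^*$. The multiplier satisfies a complementarity condition along averages of the optimal trajectory. If $\overline{\rm co}\,U$ has interior points, then $B^*z\in L^1(I,H)$, although the adjoint equation alone does not give this, and
$$\langle B^*z(t),\bar u(t)\rangle=\min_{u\in U}\langle B^*z(t),u\rangle\qquad\text{for a.e. }t\in I.$$
The set $U$ need not be convex, and no invariance, inward pointing or compactness assumption is made. A linearized Slater condition gives $\lambda=1$.

Theorem 5.1 applies this result to the sine-Gordon equation with pointwise state constraints, for $N\le3$ with localized controls and for every $N$ with controls on the whole domain. For $N\le3$ it also covers pointwise bounds on the control. The adjoint state is then a measure, and Example 5.3 shows that the principle with an integrable adjoint state is false.

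For hyperbolic equations, Mordukhovich and Raymond [16, 17] treat boundary controls, with constraints having interior points for norms that are integral in space. Gugat, Keimer and Leugering [11] regularize the pointwise constraint, and Kunisch and Meinlschmidt [13] treat semilinear waves under control constraints. We know of no earlier maximum principle for multidimensional semilinear waves with pointwise constraints on possibly unbounded states. The closest work in spirit is that of Schiela [20], who obtains measure multipliers with additional regularity for states of low regularity, under a density condition. Multipliers in $D(A)^*$ with integrable adjoint states go back to Fattorini's work on point targets [7]. A different route, through finite codimensionality, is developed in [15]. Our results do not contain those of [10], which allow nonconvex constraints, general dependence on the control and endpoint constraints.

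The proof rests on the following observation. Averaging a trajectory in time preserves a convex state constraint and the convexified control constraint, up to small errors. It also gains one power of $A$, whatever the semigroup. So the regularity that matters is that of the stationary problem, which for waves is elliptic. We combine this with the Baire category method of Cellina [5], in the form based on continuity points [12], to return to controls in $U$. We then separate convex sets, as in [10]. In dimension three the sine-Gordon nonlinearity is exactly critical for this scheme, and is handled in an endpoint interpolation space.

Section 2 lists the notation and the assumptions. Section 3 deals with regularization and relaxation, Section 4 with the maximum principle, and Section 5 with controlled PDEs. Two technical proofs are postponed to Section 6.

## 2. Preliminaries

### 2.1. Notation

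- $S(t)$ is the semigroup generated by $A$, and $(S*e)(t)=\int_0^tS(t-s)e(s)\,ds$. We set $Lv=S*(Bv)$. All solutions are mild solutions.
- $C=\overline{\rm co}\,U$, and $C_\rho$ is the closed convex set of the centers of the closed balls of radius $\rho$ contained in $C$.
- For $x\in\mathcal C(I,X)$ and $\varepsilon>0$,
$$x^\varepsilon(t)=\frac1\varepsilon\int_{t-\varepsilon}^tx(s)\,ds,\qquad\text{where }x(s)=x(0)\text{ for }s<0.$$
- $\Gamma(x)=\sup_{t\in I}G(t,x(t))$ and $\mathcal K=\{y\in\mathcal C(I,Y):\Gamma(y)\le0\}$.
- For $\gamma\in\mathcal C(I,Y)^*$, $\sigma(\gamma)=\sup_{y\in\mathcal K}\langle\gamma,y\rangle$.

### 2.2. Assumptions

The following conditions are referred to as (H).

**(i)** $X$ and $Y$ are separable Banach spaces, $Y$ is continuously embedded in $X$, $S$ restricts to a strongly continuous semigroup on $Y$, and $x_0\in Y$. The space $H$ is a separable Hilbert space, $B\in\mathbb L(H,X)$, and $U\subset H$ is nonempty, closed and bounded.

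**(ii)** The maps $f:I\times X\to Y$ and $\varphi:I\times X\to H$ are continuous, and Fréchet differentiable in $x$. Their derivatives are continuous from $I\times X$ into $\mathbb L(X,Y)$ and $\mathbb L(X,H)$, and bounded on bounded sets. Moreover
$$\|f(t,x)\|_Y+\|\varphi(t,x)\|_H\le c(1+\|x\|_X).$$
The cost $g:\mathcal C(I,X)\to\mathbb R$ is Fréchet differentiable.

**(iii)** $G:I\times X\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous in $x$. For a modulus of continuity $m$,
$$G(t,x+y)\le G(s,x)+\|y\|_Y+m(|t-s|)\qquad\forall\,s,t\in I,\ x\in X,\ y\in Y. \tag{2.1}$$
There is $x_*\in\mathcal C(I,Y)$, not necessarily a trajectory, with $\Gamma(x_*)<0$.

**(iv)** One of the following holds.

**(R1)** $D(A)\subset Y$ and $\varphi=0$. There is a subspace $H_0\subset H$ such that $BH_0\subset Y$ and $C\cap H_0$ is dense in $C$. In this case we set $J_n=\mathrm{Id}$.

**(R2)** $\operatorname{Int}C\ne\emptyset$. There are $J_n\in\mathbb L(X,Y)$ and $J_n'\in\mathbb L(H,H)$, converging strongly to the identity on $Y$ and on $H$ respectively, such that
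$$J_nS(t)=S(t)J_n,\qquad J_nB=BJ_n',\qquad\limsup_{n\to\infty}\Gamma(J_nx)\le\Gamma(x)\quad\forall\,x\in\mathcal C(I,X).$$
In this case we set $H_0=B^{-1}(Y)$. It contains $J_n'H$, so it is dense in $H$.

Condition (iii) covers every closed convex set $K\subset X$ containing a ball of $Y$. If the ball has center $x_*$ and radius $\rho$, take $G(x)=\rho\,(j(x-x_*)-1)$, where $j$ is the Minkowski gauge of $K-x_*$.

The functional $\Gamma$ is convex and lower semicontinuous on $\mathcal C(I,X)$, and $\Gamma(x+y)\le\Gamma(x)+\|y\|_{\mathcal C(I,Y)}$. Taking convex combinations with $x_*$ we see that, whenever $\sigma(\gamma)<\infty$,
$$\langle\gamma,y\rangle\le\sigma(\gamma)+c_\gamma\,\Gamma(y)^+\qquad\forall\,y\in\mathcal C(I,Y). \tag{2.2}$$

**Definition 2.1.** A pair $(x,u)$ is *feasible* if it satisfies (1.1) and (1.2). It is a *feasible relaxed pair* if this holds with $C$ in place of $U$. A feasible pair $(\bar x,\bar u)$ is *locally optimal* if $g(x)\ge g(\bar x)$ for all feasible pairs with $x$ close enough to $\bar x$ in $\mathcal C(I,X)$.

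Along a given pair $(\bar x,\bar u)$ we write $\partial_xf$ and $\partial_x\varphi$ for the derivatives at $(t,\bar x(t))$.

**Definition 2.2.** A feasible relaxed pair $(\bar x,\bar u)$ satisfies the *linearized Slater condition* (S) if, for some measurable $u:I\to C$, the solution of
$$\dot w=Aw+(\partial_xf+B\,\partial_x\varphi)w+B(u-\bar u),\qquad w(0)=0,$$
satisfies $\Gamma(\bar x+w)<0$.

Neither $\bar x$ nor $w$ is required to take values in $Y$. If $f$ and $\varphi$ are affine in $x$, then (S) says that some relaxed trajectory satisfies $\Gamma(x)<0$.

## 3. Regularization and relaxation

We assume (H) throughout this section. Replacing $f$ by $f+Be_0$ and $U$ by $U-e_0$ for a suitable $e_0\in H_0$, we may suppose that
$$0\in C\ \text{ under (R1)},\qquad-\varphi(0,x_0)\in\operatorname{Int}C\ \text{ under (R2)}. \tag{3.1}$$

It is convenient to parametrize trajectories by the *input* $v=\varphi(\cdot,x)+u$. For $v\in L^\infty(I,H)$, let $x_v$ be the solution of $\dot x=Ax+f(t,x)+Bv$, $x(0)=x_0$, and set
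$$r_v=x_v-Lv=S(\cdot)x_0+S*f(\cdot,x_v),\qquad u_v=v-\varphi(\cdot,x_v).$$
Then $r_v\in\mathcal C(I,Y)$. By the Gronwall lemma, on bounded sets of inputs,
$$\|x_v-x_{v'}\|_{\mathcal C(I,X)}+\|r_v-r_{v'}\|_{\mathcal C(I,Y)}\le c\,\|L(v-v')\|_{\mathcal C(I,X)}. \tag{3.2}$$

An input is *regular* if it takes its values in a finite dimensional subspace of $H_0$. Regular inputs form a vector space $\mathcal R$, and $Lv\in\mathcal C(I,Y)$ for $v\in\mathcal R$.

Let $\mathcal U$ be the set of measurable controls with values in $C$ under (R1), and with values in $C_\rho$ for some $\rho>0$ under (R2). An input $v$ is *strict* if $u_v\in\mathcal U$ and $\Gamma(x_v)<0$.

**Lemma 3.1.** *Let $v\in L^\infty(I,H)$, $r\in\mathcal C(I,Y)$, $b\in\mathcal C(I,H)$ and $x=Lv+r$. Let $C'\subset H$ be a closed convex set containing $-b(0)$ and, for a.e. $t$, the point $v(t)-b(t)$. Under (R1) suppose that $b=0$ and $C'=C$. Let $\varepsilon_k\to0^+$. Then, for every sequence $n_k$ growing fast enough, there are regular inputs $v_k$, bounded in $L^\infty(I,H)$ and converging to $v$ in $L^2(I,H)$, such that*
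$$\|Lv_k+r-J_{n_k}x^{\varepsilon_k}\|_{\mathcal C(I,Y)}\to0,\qquad\limsup_{k\to\infty}\Gamma(J_{n_k}x^{\varepsilon_k})\le\Gamma(x),$$
*and $\operatorname{dist}(v_k(t)-b(t),C')\to0$ uniformly in $t$. Under (R1), $v_k(t)\in C$ for all $t$.*

**Proposition 3.2.** *If $v$ is strict, then $x_v$ is a limit in $\mathcal C(I,X)$ of trajectories of feasible pairs.*

The proofs of these two results are given in Section 6.

Now fix a feasible relaxed pair $(\bar x,\bar u)$, with input $\bar v$. For $v\in L^\infty(I,H)$ let $w_v$ solve
$$w=S*(\partial_xf\,w)+L(v-\bar v),$$
and define the linearized state and control by
$$\hat x(v)=\bar x+w_v,\qquad\hat u(v)=v-\varphi(\cdot,\bar x)-\partial_x\varphi\,w_v .$$
These maps are affine. The functions $\hat x(v)-Lv\in\mathcal C(I,Y)$ and $v-\hat u(v)\in\mathcal C(I,H)$ depend continuously on $v$ for the $L^2$ norm. In particular $\hat x(v)\in\mathcal C(I,Y)$ for regular $v$, even if $\bar x$ does not take values in $Y$.

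For $v_\eta=(1-\eta)\bar v+\eta v$ and $\eta\to0^+$ we have
$$x_{v_\eta}=(1-\eta)\bar x+\eta\,\hat x(v)+o(\eta),\qquad u_{v_\eta}=(1-\eta)\bar u+\eta\,\hat u(v)+o(\eta). \tag{3.3}$$
The first remainder is measured in $\mathcal C(I,Y)$. Indeed, by (ii) and (3.2), it is a solution $R$ of $R=S*(\partial_xf\,R+o(\eta))$ with $o(\eta)$ uniform in $Y$, and the Gronwall lemma applies in $Y$. The second remainder is measured in $\mathcal C(I,H)$, and vanishes under (R1).

Introduce the convex set
$$\mathcal D=\{v\in\mathcal R:\ \hat u(v)\in\mathcal U\}.$$
By (3.3) and the convexity of $\Gamma$,
$$v\in\mathcal D,\ \ \Gamma(\hat x(v))<0\quad\Longrightarrow\quad v_\eta\text{ is strict for all small }\eta>0. \tag{3.4}$$

**Lemma 3.3.** *Suppose that $\hat u(v)$ takes values in $C$, and let $\varepsilon_k\to0^+$. For every sequence $n_k$ growing fast enough there are $\eta_k\to0$ and $v_k\in\mathcal D$, bounded in $L^\infty(I,H)$ and converging to $v$ in $L^2(I,H)$, such that*
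$$\limsup_{k\to\infty}\Gamma(\hat x(v_k))\le\Gamma(\hat x(v)),\qquad\big\|\hat x(v_k)-(1-\eta_k)J_{n_k}\hat x(v)^{\varepsilon_k}\big\|_{\mathcal C(I,Y)}\to0.$$

*Proof.* Apply Lemma 3.1 with $r=\hat x(v)-Lv$, $b=v-\hat u(v)$ and $C'=C$. This is allowed by (3.1), since $b(0)=\varphi(0,x_0)$. We obtain regular inputs $v_k'$ with
$$\hat x(v_k')-J_{n_k}\hat x(v)^{\varepsilon_k}\to0\ \text{ in }\mathcal C(I,Y),\qquad\delta_k:=\sup_t\operatorname{dist}(\hat u(v_k')(t),C)\to0.$$
Under (R1) take $v_k=v_k'$ and $\eta_k=0$.

Under (R2), fix $e\in\operatorname{Int}C$. The linear Volterra equation $\hat u(v^0)=e$ has a continuous solution $v^0$. A close enough uniform approximation of $v^0$ by a regular input gives $v^1\in\mathcal D$. Set $\eta_k=\sqrt{\delta_k}+1/k$ and $v_k=(1-\eta_k)v_k'+\eta_kv^1$. If $\hat u(v^1)$ takes values in $C_\rho$, then $\hat u(v_k)$ takes values in $C_{\eta_k\rho-\delta_k}$ for large $k$, so $v_k\in\mathcal D$. The other properties follow from the convexity of $\Gamma$ and from $\hat x(v^1)\in\mathcal C(I,Y)$. □

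**Theorem 3.4.** *Assume (H). If a feasible relaxed pair $(\bar x,\bar u)$ satisfies (S), then $\bar x$ is a limit in $\mathcal C(I,X)$ of trajectories of feasible pairs.*

*Proof.* Let $u$ and $w$ be as in (S). The input $u+\varphi(\cdot,\bar x)+\partial_x\varphi\,w$ has linearized control $u$ and linearized state $\bar x+w$. Lemma 3.3 therefore gives
$$v\in\mathcal D\quad\text{with}\quad\Gamma(\hat x(v))<0. \tag{3.5}$$
By (3.4), $v_\eta$ is strict for small $\eta$. Apply Proposition 3.2 and let $\eta\to0^+$. □

## 4. A constrained maximum principle

Given a locally optimal pair $(\bar x,\bar u)$ and $e\in L^1(I,Y)$, let $w^e\in\mathcal C(I,Y)$ be the solution of
$$\dot w=Aw+\partial_xf\,w+e,\qquad w(0)=0.$$

**Theorem 4.1.** *Assume (H), and let $(\bar x,\bar u)$ be locally optimal for (1.3). Then there exist $\lambda\in\{0,1\}$ and $\gamma\in\mathcal C(I,Y)^*$, not both zero, with $\sigma(\gamma)<\infty$, and a bounded weakly\* measurable function $z:I\to Y^*$, with the following properties.*

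*(a) If $\operatorname{Int}C\ne\emptyset$, there is $p\in L^1(I,H)$ such that, for a.e. $t\in I$, $\langle p(t),e\rangle=\langle z(t),Be\rangle$ for all $e\in H_0$ and*
$$\langle p(t),\bar u(t)\rangle=\min_{u\in U}\langle p(t),u\rangle. \tag{4.1}$$

*(b) Under (R1), whether or not $C$ has interior points, the function $h(t)=\inf_{e\in C\cap H_0}\langle z(t),Be\rangle$ is integrable. Moreover, there are regular controls $u_k:I\to C$ such that, for a.e. $t\in I$,*
$$u_k(t)\to\bar u(t)\ \text{ in }H,\qquad\langle z(t),Bu_k(t)\rangle\to h(t). \tag{4.2}$$

*(c) For every $e\in L^1(I,Y)$,*
$$\int_0^1\langle z,e\rangle\,dt=\lambda\langle\nabla g(\bar x),w^e\rangle+\langle\gamma,w^e\rangle+\int_0^1\langle p,\partial_x\varphi\,w^e\rangle\,dt, \tag{4.3}$$
*the last term being absent under (R1).*

*(d) The functions $J_n\bar x^\varepsilon$ belong to $\mathcal C(I,Y)$, and*
$$\lim_{\varepsilon\to0^+}\limsup_{n\to\infty}\big|\langle\gamma,J_n\bar x^\varepsilon\rangle-\sigma(\gamma)\big|=0. \tag{4.4}$$

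*Furthermore, if (S) holds, then $\lambda=1$.*

**Remark 4.2.** (i) For a Mayer cost $g_0(x(1))$, identity (4.3) is the transposed form, in $Y^*$, of the adjoint equation
$$dz=-\big(A^*z+(\partial_xf)^*z+(\partial_x\varphi)^*p\big)\,dt-\gamma(dt),\qquad z(1)=\lambda\nabla g_0(\bar x(1)).$$
If $\bar x\in\mathcal C(I,Y)$, then (4.4) is the usual condition that $\gamma$ is normal to $\mathcal K$ at $\bar x$.

(ii) When $\operatorname{Int}C\ne\emptyset$, one may add to the cost a term $\int_0^1\ell(u)\,dt$, with $\ell$ bounded and lower semicontinuous on $U$. It suffices to add a scalar state variable and to use the control set $\{(u,s):u\in U,\ \ell(u)\le s\le1+\sup_U\ell\}$. In (4.1), $\langle p(t),\cdot\rangle$ is then replaced by $\langle p(t),\cdot\rangle+\lambda\ell$.

*Proof of Theorem 4.1.* **Separation.** No $v\in\mathcal D$ satisfies both $\Gamma(\hat x(v))<0$ and $\langle\nabla g(\bar x),w_v\rangle<0$. Otherwise, by (3.3) and (3.4), for small $\eta$ the input $v_\eta$ would be strict, with $x_{v_\eta}$ close to $\bar x$ and $g(x_{v_\eta})<g(\bar x)$. Proposition 3.2 would then contradict local optimality.

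Hence the nonempty convex set $\{(\langle\nabla g(\bar x),w_v\rangle,\hat x(v)):v\in\mathcal D\}$ does not meet the nonempty open convex subset $(-\infty,0)\times\{\Gamma<0\}$ of $\mathbb R\times\mathcal C(I,Y)$. We obtain $(\lambda,\gamma)\ne0$, with $\lambda\in\{0,1\}$ and $\sigma(\gamma)<\infty$, such that the affine function
$$\Lambda(v)=\lambda\langle\nabla g(\bar x),w_v\rangle+\langle\gamma,\hat x(v)\rangle-\sigma(\gamma),\qquad v\in\mathcal R,$$
is nonnegative on $\mathcal D$.

Suppose that (S) holds and $\lambda=0$. For $v$ as in (3.5), $\gamma$ would attain its maximum over $\mathcal K$ at the interior point $\hat x(v)$, forcing $\gamma=0$. So (S) gives $\lambda=1$.

**Complementarity.** Apply Lemma 3.3 to $\bar v$, for which $\hat x(\bar v)=\bar x$ and $\hat u(\bar v)=\bar u$. We have $w_{v_k}\to0$ in $\mathcal C(I,X)$, and (2.2) gives $\limsup_k\langle\gamma,\hat x(v_k)\rangle\le\sigma(\gamma)$. Since $\Lambda(v_k)\ge0$, it follows that
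$$\Lambda(v_k)\to0,\qquad\langle\gamma,\hat x(v_k)\rangle\to\sigma(\gamma). \tag{4.5}$$
Therefore $\langle\gamma,J_{n_k}\bar x^{\varepsilon_k}\rangle\to\sigma(\gamma)$. As $\varepsilon_k\to0^+$ is arbitrary and $n_k$ is any sequence growing fast enough, (4.4) holds. The inclusion $J_n\bar x^\varepsilon\in\mathcal C(I,Y)$ is clear under (R2), and under (R1) it is shown in the proof of Lemma 3.1.

**The minimum principle under (R1).** The right hand side of (4.3) is a bounded linear functional of $e\in L^1(I,Y)$. Since $Y$ is separable, it is represented by a bounded weakly\* measurable function $z$. For regular $v,v'$ we have $w_v-w_{v'}=w^{B(v-v')}$, hence
$$\Lambda(v)-\Lambda(v')=\int_0^1\langle z,B(v-v')\rangle\,dt.$$

Choose $e_j\in C\cap H_0$ with $\{Be_j\}$ dense in $B(C\cap H_0)$ for the norm of $Y$. Then $h=\inf_j\langle z,Be_j\rangle$ is measurable. Each function $\min_{j\le n}\langle z,Be_j\rangle$ equals $\langle z,Bv\rangle$ for a simple function $v\in\mathcal D$. By monotone convergence,
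$$\inf_{v\in\mathcal D}\int_0^1\langle z,Bv\rangle\,dt=\int_0^1h\,dt.$$
This infimum is finite, because $\Lambda\ge0$ on $\mathcal D$, and $(v_k)$ is a minimizing sequence by (4.5). Thus $h$ is integrable, and the nonnegative functions $\langle z,Bv_k\rangle-h$ tend to $0$ in $L^1(I)$. A subsequence satisfies (4.2).

Suppose now that $\operatorname{Int}C\neq\emptyset$. Then $H_0$ is dense in $H$, and there is $e_0\in H_0\cap C_\rho$ for some $\rho>0$. Consequently,
$$\rho\,|\langle z(t),Be\rangle|\le\big(\langle z(t),Be_0\rangle-h(t)\big)\|e\|_H\qquad\forall\,e\in H_0.$$
This defines $p\in L^1(I,H)$, and $h(t)=\min_{e\in C}\langle p(t),e\rangle$. Passing to the limit in (4.2) yields (4.1).

**The minimum principle under (R2).** Let $E$ be the closure of the simple functions in $L^\infty(I,H)$. It contains $\mathcal C(I,H)$, and $\mathcal R$ is dense in it. The affine set $\{(\Lambda(v),\hat u(v)):v\in\mathcal R\}$ does not meet the open convex subset $(-\infty,0)\times(\mathcal U\cap E)$ of $\mathbb R\times E$. Since $\mathcal D\ne\emptyset$, a separating functional has a nonzero first component. So there is $\pi\in E^*$ with
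$$\Lambda(v)+\langle\pi,u-\hat u(v)\rangle\ge0\qquad\forall\,v\in\mathcal R,\ u\in\mathcal U\cap E. \tag{4.6}$$
Define $z$ by (4.3), with the last term replaced by $\langle\pi,\partial_x\varphi\,w^e\rangle$. The linear part of (4.6) in $v$ must vanish, which means that
$$\langle\pi,a\rangle=\int_0^1\langle z,Ba\rangle\,dt\qquad\forall\,a\in\mathcal R. \tag{4.7}$$

Choose $e_j$ in the unit ball of $H_0$, with $\{Be_j\}$ dense in the image of this ball for the norm of $Y$. Testing (4.7) with simple functions, as above, gives
$$\int_0^1\sup_j\langle z,Be_j\rangle\,dt\le\|\pi\|.$$
Hence there is $p\in L^1(I,H)$ with $\langle p(t),e\rangle=\langle z(t),Be\rangle$ on $H_0$. By density, $\langle\pi,a\rangle=\int_0^1\langle p,a\rangle\,dt$ on all of $E$, and (4.3) follows.

Finally, insert $v_k$ in (4.6). The functions $\hat u(v_k)$ are uniformly bounded and converge to $\bar u$ in $L^2$. By (4.5) we get $\int_0^1\langle p,u-\bar u\rangle\,dt\ge0$ for every simple function $u$ with values in $\operatorname{Int}C$. Using a countable dense subset of $\operatorname{Int}C$, we obtain (4.1). □

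The next result shows that no first order information is lost in (4.4).

**Proposition 4.3.** *Assume (H) and $\operatorname{Int}C\ne\emptyset$. Let $f$ and $\varphi$ be affine in $x$, and let $g$ be convex. If a feasible pair $(\bar x,\bar u)$ satisfies (a), (c), (d) with $\lambda=1$ and $\sigma(\gamma)<\infty$, then it is globally optimal.*

*Proof.* By (4.3), $\Lambda(v)-\int_0^1\langle p,\hat u(v)\rangle\,dt$ is constant on $\mathcal R$. Evaluate the constant along the sequence that Lemma 3.3 associates with $\bar v$, using (4.4). This gives
$$\Lambda(v)=\int_0^1\langle p,\hat u(v)-\bar u\rangle\,dt\ge0\qquad\forall\,v\in\mathcal D.$$
If $(x,u)$ is feasible with input $v$, then $\hat x(v)=x$ and $\hat u(v)=u$. Applying Lemma 3.3 to $v$, together with (2.2), we obtain $\langle\nabla g(\bar x),x-\bar x\rangle\ge0$. □

## 5. Applications to controlled PDEs

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain, and let $\omega$ and $\Omega_0$ be nonempty open subsets of $\Omega$. We consider the equation
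$$y_{tt}+\kappa y_t-\Delta y+\beta(y)=\mathbf 1_\omega u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega, \tag{5.1}$$
under the pointwise constraint
$$\psi_-(t,\cdot)\le y(t,\cdot)\le\psi_+(t,\cdot)\quad\text{a.e. in }\Omega_0,\quad\forall\,t\in I. \tag{5.2}$$
Here $\kappa\in\mathbb R$, $\beta\in C^2(\mathbb R)$, $\beta(0)=0$, and $\beta',\beta''$ are bounded. The sine-Gordon equation of [10, Example 5.1] corresponds to $N=3$, $\kappa=1$, $\beta=\sin$ and $\omega=\Omega$.

The obstacles $\psi_-<\psi_+$ are continuous on $I\times\overline\Omega_0$, with $\psi_-<0<\psi_+$ on $I\times(\overline\Omega_0\cap\partial\Omega)$. One of them may be omitted. In particular, positivity of $y$ on a relatively compact subdomain is allowed.

Set
$$X=H^1_0(\Omega)\times L^2(\Omega),\qquad A(y,y')=(y',\Delta y-\kappa y'),\qquad H=L^2(\omega),\qquad Bu=(0,\mathbf 1_\omega u).$$
The cost $g$ is any Fréchet differentiable function of $x=(y,y_t)\in\mathcal C(I,X)$, and $x(0)=x_0$. We distinguish three cases.

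- **(W1)** $N\le3$, $x_0\in D(A)$, and $U\subset L^2(\omega)$ is closed and bounded with $\operatorname{Int}\overline{\rm co}\,U\ne\emptyset$.
- **(W2)** $N$ is arbitrary, $\omega=\Omega_0=\Omega$, $x_0\in D(A^M)$ for an integer $M>N/2$, and $U$ is as in (W1).
- **(W3)** $N\le3$, $x_0\in D(A)$, and $U=\{u\in L^2(\omega):u(\xi)\in U_0\text{ a.e.}\}$. Here $U_0\subset\mathbb R$ is compact, and $\alpha_-:=\min U_0<0<\alpha_+:=\max U_0$.

Write $\bar y^{\varepsilon,n}$ for the time average $\bar y^\varepsilon$ in cases (W1) and (W3), and for $e^{\Delta/n}\bar y^\varepsilon$ in case (W2). These functions are continuous.

**Theorem 5.1.** *Assume (W1), (W2) or (W3), and let $(\bar y,\bar u)$ be locally optimal. Then there exist $\lambda\in\{0,1\}$ and a finite signed measure $\mu$ on $\Sigma=I\times(\overline\Omega_0\setminus\partial\Omega)$, not both zero, and a function $q$ on $I$ whose values are distributions on $\Omega$, with the following properties.*

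*(i) For every smooth $w$ vanishing near $t=0$ and near $I\times\partial\Omega$,*
$$\int_0^1\big\langle q,\ w_{tt}+\kappa w_t-\Delta w+\beta'(\bar y)w\big\rangle\,dt=\lambda\big\langle\nabla g(\bar x),(w,w_t)\big\rangle+\int_\Sigma w\,d\mu. \tag{5.3}$$

*(ii) The positive and negative parts of $\mu$ satisfy*
$$\lim_{\varepsilon\to0^+}\limsup_{n\to\infty}\Big(\int_\Sigma|\bar y^{\varepsilon,n}-\psi_+|\,d\mu^++\int_\Sigma|\bar y^{\varepsilon,n}-\psi_-|\,d\mu^-\Big)=0.$$
*The part corresponding to an omitted obstacle vanishes. If $\bar y$ is continuous on $I\times\overline\Omega$, then $\mu^\pm$ is concentrated on $\{\bar y=\psi_\pm\}$.*

*(iii) In cases (W1) and (W2), $q|_\omega\in L^1(I,L^2(\omega))$ and*
$$\int_\omega q(t)\bar u(t)\,d\xi=\min_{u\in U}\int_\omega q(t)u\,d\xi\qquad\text{for a.e. }t\in I.$$

*(iv) In case (W3), for a.e. $t$ the restriction $q(t)|_\omega$ is a finite measure, and its total variation is integrable in $t$. The density $q_a(t,\cdot)$ of its absolutely continuous part satisfies*
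$$q_a(t,\xi)\bar u(t,\xi)=\min_{u\in U_0}q_a(t,\xi)u\qquad\text{for a.e. }\xi\in\omega.$$

*If (S) holds, then $\lambda=1$.*

*Proof.* Define
$$G(t,(y,y'))=\operatorname*{ess\,sup}_{\Omega_0}\,\max\{y-\psi_+(t),\ \psi_-(t)-y\}.$$
In each case below, $Y=Y_1\times Y_2$, the space $Y_1$ embeds in the continuous functions vanishing on $\partial\Omega$, and $Y$ contains $C_c^\infty(\Omega)^2$. After rescaling the norm of $Y$, (H)(iii) then follows from the assumptions on $\psi_\pm$.

**Cases (W1) and (W3).** Take the real interpolation space $Y=(X,D(A))_{1/2,1}$, so that
$$Y_1=(H_0^1,H^2\cap H_0^1)_{1/2,1},\qquad Y_2=(L^2,H_0^1)_{1/2,1}.$$
It contains $D(A)$ densely, and $S$ is strongly continuous on it. For $N\le3$ we have Agmon's inequality $\|y\|_\infty\le c\|y\|_{H^1}^{1/2}\|y\|_{H^2}^{1/2}$ (see [21]). It gives the required embedding of $Y_1$, by [1, Section 3.5]. Condition (R1) holds with $\varphi=0$ and $H_0=C_c^\infty(\omega)$. In case (W3), $C=\{u:\alpha_-\le u\le\alpha_+\}$.

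It remains to check that $f(x)=(0,-\beta(y))$ satisfies (H)(ii). For a vector field $F$, define $QF$ by
$$\langle QF,k\rangle=\int_\Omega F\cdot\nabla(-\Delta)^{-1}k\,d\xi.$$
The operator $Q$ is bounded from $L^2$ to $H_0^1$. It is also bounded from $L^{6/5}$ to $L^2$, because $\nabla(-\Delta)^{-1}$ maps $L^2$ into $H^1\subset L^6$. By interpolation, $Q$ maps the Lorentz space $L^{3/2,1}=(L^{6/5},L^2)_{1/2,1}$ into $Y_2$.

Since $\beta(y)=Q\nabla\beta(y)$, it is enough to study $y\mapsto\nabla\beta(y)$ as a map from $H_0^1$ into $L^{3/2,1}$. This map has linear growth. Its formal derivative is
$$T(y)w=w\,\beta''(y)\nabla y+\beta'(y)\nabla w.$$
We use the embedding $H^1\subset L^{6,2}$ and the inequality $\|ab\|_{L^{3/2,1}}\le c\|a\|_{L^2}\|b\|_{L^{6,2}}$ (see [18]). They give $\|T(y)\|\le c(1+\|y\|_{H^1})$ and
$$\|T(y)-T(\tilde y)\|\le c\,\|\beta''(y)\nabla y-\beta''(\tilde y)\nabla\tilde y\|_{L^2}+c\,\|y-\tilde y\|_{H^1}.$$
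By dominated convergence, $T$ is continuous in the operator norm. Since
$$\nabla\beta(y+w)-\nabla\beta(y)=\int_0^1T(y+sw)w\,ds,$$
the map is of class $C^1$, as required.

**Case (W2).** Take $Y=D(A^M)$, $f=0$ and $\varphi(x)=-\beta(y)$. The map $\varphi$ is of class $C^1$ from $X$ into $L^2$, with bounded derivative. Let $J_n'=e^{\Delta/n}$ be given by the Dirichlet heat semigroup, and let $J_n$ act in the same way on both components.

Only the inequality for $\Gamma$ in (R2) needs a proof. Let $\Gamma(x)<\infty$ and set $k=\psi_++\Gamma(x)$. Then $y(t)\le k(t)$ a.e., and $k\ge0$ on $I\times\partial\Omega$ because $y(t)\in H_0^1$. Given $\delta>0$, choose a smooth function $k_\delta$ with $k\le k_\delta\le k+\delta$. The parabolic comparison principle gives
$$e^{\Delta/n}y(t)\le k_\delta(t)+\|\Delta k_\delta\|_\infty/n.$$
The lower obstacle is treated in the same way. Letting $n\to\infty$ and then $\delta\to0$ proves (R2).

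**The multipliers.** Apply Theorem 4.1, and let $q$ be the second component of $z$. Let $\Pi:\mathcal C(I,Y)\to C_0(\Sigma)$ be the restriction of the first component; it has dense range. For some $\rho>0$, the set $\mathcal K$ contains $x_*+\{x:\|\Pi x\|_\infty\le\rho\}$. Since $\sigma(\gamma)<\infty$, we get $|\langle\gamma,x\rangle|\le c\|\Pi x\|_\infty$. Hence $\gamma=\Pi^*\mu$ for a finite measure $\mu$, and
$$\sigma(\gamma)=\int_\Sigma\psi_+\,d\mu^+-\int_\Sigma\psi_-\,d\mu^-.$$
Now (5.3) is a particular case of (4.3). Statement (ii) follows from (4.4), because $\limsup_n\Gamma(J_n\bar x^\varepsilon)\le m(\varepsilon)$ by (6.2) below. Statement (iii) is part (a) of Theorem 4.1.

In case (W3), finiteness of $h(t)$ implies that $q(t)|_\omega$ is a finite measure, with
$$h(t)=\alpha_-\,q(t)^+(\omega)-\alpha_+\,q(t)^-(\omega).$$
So its total variation is integrable, and (4.2) reads
$$\int_\omega(u_k(t)-\alpha_-)\,dq(t)^++\int_\omega(\alpha_+-u_k(t))\,dq(t)^-\to0.$$
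Both integrands are nonnegative, and $u_k(t)\to\bar u(t)$ in $L^2(\omega)$. Thus $\bar u=\alpha_-$ a.e. on $\{q_a>0\}$ and $\bar u=\alpha_+$ a.e. on $\{q_a<0\}$, which proves (iv). □

For linear $\beta$, condition (S) is the ordinary Slater condition. It can also be checked from the data in nonlinear problems. Let $\omega=\Omega_0=\Omega$, $x_0=0$ and $-R\le\psi_-<0<\psi_+\le R$, and suppose that $C$ contains all functions bounded by $\|\beta''\|_\infty R^2/2$. The control $u=\beta(\bar y)-\beta'(\bar y)\bar y$ takes values in $C$ and gives $\bar x+w=0$. So (S) holds at every feasible pair.

In case (W2) the proof only uses that $y\mapsto\beta(y)$ is of class $C^1$ from $H^1_0$ to $L^2$, with derivative bounded on bounded sets. Indeed, the growth condition can be obtained by a cutoff outside a ball containing a neighborhood of $\bar x$. Thus $\beta(y)=y^3$ is allowed when $N=3$. Also, $e^{\Delta/n}$ is a contraction in $L^\infty$, so in case (W2) Theorem 4.1 still applies if a constant pointwise bound on $|y_t|$ is added.

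The integrability in (iii) restricts the multiplier.

**Corollary 5.2.** *In case (W1) with $N=3$, the measure $\mu$ has no atom in $(0,1]\times\omega$.*

*Proof.* Fix a point $(t_0,\xi_0)$ in this set, and let $r=|\xi-\xi_0|$. Take $F\in C_c^\infty(\mathbb R)$ with $F'(0)=1$. The functions
$$w_\delta(t,\xi)=\frac{\delta}{2r}\Big[F\Big(\frac{t_0-t+r}\delta\Big)-F\Big(\frac{t_0-t-r}\delta\Big)\Big]$$
are smooth solutions of the free wave equation in $\mathbb R^3$, with energy $O(\delta)$. They are uniformly bounded, equal $1$ at $(t_0,\xi_0)$, and tend to $0$ at every other point as $\delta\to0$.

Let $\theta$ be a smooth cutoff with compact support in $(0,1]\times\omega$ and $\theta(t_0,\xi_0)=1$. Take $w=\theta w_\delta$ in (5.3). The function paired with $q$ tends to $0$ in $L^\infty(I,L^2(\omega))$, and $(w,w_t)\to0$ in $\mathcal C(I,X)$. By (iii) and dominated convergence, $\mu(\{(t_0,\xi_0)\})=0$. □

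With pointwise control bounds, atoms and singular adjoint states do occur.

**Example 5.3** (*A problem with no integrable adjoint state*). Let $\Omega=\omega=\Omega_0$ be the ball of radius $5$ about the origin of $\mathbb R^3$. Take $\kappa=0$, $\beta(y)=-y$, $x_0=0$ and $U_0=[-1,1]$. The forward fundamental solution is the positive measure
$$\mathcal E=\frac{\delta(t-|\xi|)}{4\pi|\xi|}+\mathbf 1_{\{|\xi|<t\}}\frac{I_1\big(\sqrt{t^2-|\xi|^2}\big)}{4\pi\sqrt{t^2-|\xi|^2}},$$
where $I_1$ is the modified Bessel function. On the cone $V=\{0<t<1-|\xi|\}$, let $k(t,\xi)>0$ be the second term evaluated at $(1-t,\xi)$.

Choose three smooth functions with values in $[0,1]$:

- $\chi\in C_c^\infty(V)$, equal to $1$ on a ball $V_0$;
- $\zeta\in C_c^\infty(V_0)$, not identically zero;
- $\chi_1\in C_c^\infty(\{|\xi|<3\})$, equal to $1$ for $|\xi|\le2$.

Let $\bar y$ be the smooth state associated with $\bar u=\zeta-\chi_1$. We impose only the upper obstacle $\psi_+=\bar y+(1-t)^2+|\xi|^2$, and minimize
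$$g=-\iint y\,(\partial_t^2-\Delta-1)(\chi k)=-\iint\chi k\,u.$$
The control $-\chi_1$ produces the state $\bar y-\mathcal E*\zeta$, which is strictly below $\psi_+$ on $I\times\overline\Omega$. So (S) holds.

We claim that $\bar u$ is optimal. Let $(y,u)$ be feasible and $a=u-\bar u$. Then $(1-\chi)a\ge0$ for $|\xi|\le2$. Hence, a.e. near the point $(1,0)$,
$$(1-t)^2+|\xi|^2\ \ge\ y-\bar y\ \ge\ \mathcal E*(\chi a).$$
The last function is continuous near $(1,0)$, where its value is $\iint\chi k\,a$. So this integral is nonpositive, which proves the claim.

The contact set is the single point $(1,0)$. Any multiplier is therefore of the form $\mu=c\,\delta_{(1,0)}$ with $c\ge0$, and (4.3) gives
$$q(t,\xi)=-\lambda\,\chi k+c\,\mathcal E(1-t,\xi).$$
If $c=0$, then $\lambda=1$ and $q<0$ on $V_0$. The minimum condition would force $\bar u=1$ there, whereas $\bar u\le0$ on $V_0$. Thus $c>0$, and $q$ has a nonzero singular part on the lateral boundary of $V$. So the maximum principle with an integrable adjoint state fails, in both normal and abnormal form.

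**Example 5.4** (*The Schrödinger equation*). Let $N\le3$, and let $X=L^2(\Omega,\mathbb C)$ and $H=L^2(\omega,\mathbb C)$, regarded as real spaces. Consider $y_t=i\Delta y+\mathbf 1_\omega u$ with Dirichlet conditions, under the constraint $|y|\le R$, where $R>0$. Then $Y=D(A)$ embeds in $C(\overline\Omega,\mathbb C)$. If $x_0\in D(A)$ and $U$ is as in (W1), condition (R1) holds with $H_0=C_c^\infty(\omega,\mathbb C)$. Theorem 4.1 applies with $G=\|y\|_\infty-R$, and yields (4.1) with $p\in L^1(I,L^2(\omega,\mathbb C))$.

## 6. Proofs of Lemma 3.1 and Proposition 3.2

For $e\in H$ we have $A\int_0^tS(s)Be\,ds=S(t)Be-Be$. By superposition, if $a$ is a step function or belongs to $W^{1,1}(I,H)$, then $La\in\mathcal C(I,D(A))$ and
$$\|La\|_{\mathcal C(I,D(A))}\le c\,\big(\|a(0)\|_H+\operatorname{Var}a\big). \tag{6.1}$$
Under (R1), the embedding $D(A)\subset Y$ is continuous by the closed graph theorem.

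*Proof of Lemma 3.1.* For $t<0$, extend $v$ and $Lv$ by $0$, $r$ by $r(0)$, and $b$ by $b(0)$. Let $v^\varepsilon$ be the average of $v$ over $[t-\varepsilon,t]$. This function is Lipschitz continuous and bounded by $\|v\|_\infty$, and $v^\varepsilon\to v$ in $L^2$. Since $L$ commutes with delays,
$$x^\varepsilon=Lv^\varepsilon+r^\varepsilon.$$
The set $C'$ and the sublevel sets of $G(t,\cdot)$ are closed and convex. Together with (2.1), this gives
$$v^\varepsilon(t)-b^\varepsilon(t)\in C',\qquad\Gamma(x^\varepsilon)\le\Gamma(x)+m(\varepsilon). \tag{6.2}$$
Moreover $r^\varepsilon\to r$ in $\mathcal C(I,Y)$ and $b^\varepsilon\to b$ in $\mathcal C(I,H)$.

Assume (R1). By (6.1), $x^\varepsilon\in\mathcal C(I,Y)$. The piecewise affine interpolants of $v^{\varepsilon_k}$ on dyadic partitions converge to it in $W^{1,1}(I,H)$. Their nodal values lie in $C$, and can be moved into $C\cap H_0$ by an arbitrarily small perturbation. In this way we obtain a regular input $v_k$, with values in $C$, such that $\|v_k-v^{\varepsilon_k}\|_{W^{1,1}}\le1/k$. Then
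$$Lv_k+r-x^{\varepsilon_k}=L(v_k-v^{\varepsilon_k})+(r-r^{\varepsilon_k}),$$
which tends to $0$ in $\mathcal C(I,Y)$ by (6.1).

Assume (R2). The function $v^{\varepsilon_k}$ has compact range. So, for every large enough $n_k\ge k$,
$$\|J_{n_k}'v^{\varepsilon_k}-v^{\varepsilon_k}\|_{\mathcal C(I,H)}\le1/k,\qquad\Gamma(J_{n_k}x^{\varepsilon_k})\le\Gamma(x^{\varepsilon_k})+1/k.$$
Let $a_k$ be a piecewise affine interpolant of $v^{\varepsilon_k}$, so fine that
$$\|J_{n_k}'(a_k-v^{\varepsilon_k})\|_{\mathcal C(I,H)}+\|J_{n_k}L(a_k-v^{\varepsilon_k})\|_{\mathcal C(I,Y)}\le1/k.$$
The input $v_k=J_{n_k}'a_k$ is regular, and
$$Lv_k+r-J_{n_k}x^{\varepsilon_k}=J_{n_k}L(a_k-v^{\varepsilon_k})+(r-J_{n_k}r^{\varepsilon_k}).$$
The operators $J_n$ are uniformly bounded on $Y$ and converge to the identity uniformly on its compact subsets. So the right hand side tends to $0$ in $\mathcal C(I,Y)$.

In both cases the remaining assertions follow from (6.2). □

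*Proof of Proposition 3.2.* Let $\mathcal S$ be the set of strict regular inputs. By the growth condition and the boundedness of $C$, all strict inputs lie in a fixed closed ball of $L^\infty(I,H)$. On this ball consider the distance
$$d(v,v')=\max_{t\in I}\Big\|\int_0^t(v-v')\,ds\Big\|_H+\|L(v-v')\|_{\mathcal C(I,X)}.$$
Convergence for $d$ implies weak convergence in $L^2(I,H)$. By weak compactness, the ball is complete for $d$. Let $\overline{\mathcal S}$ be the closure of $\mathcal S$. By (3.2) and the lower semicontinuity of $\Gamma$, the map $v\mapsto x_v$ is continuous for $d$, and $\Gamma(x_v)\le0$ on $\overline{\mathcal S}$.

**Step 1: every strict input $v$ belongs to $\overline{\mathcal S}$.** Apply Lemma 3.1 with $r=r_v$ and $b=\varphi(\cdot,x_v)$. Under (R2) take $C'=C_\rho$, with $\rho>0$ so small that $C_\rho$ contains $-b(0)$ and the values of $u_v$. By (3.2), $r_{v_k}\to r_v$ in $\mathcal C(I,Y)$ and $\varphi(\cdot,x_{v_k})\to b$ uniformly. Hence $v_k\in\mathcal S$ for large $k$, and $d(v_k,v)\to0$.

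**Step 2: for $v\in\mathcal S$ and $\varepsilon>0$, there is $v'\in\mathcal S$ with $d(v,v')<\varepsilon$ and $\operatorname{dist}(u_{v'}(t),U)<\varepsilon$ a.e.**

We use the following fact. Suppose that $a_n\to0$ weakly\* in $L^\infty(I,H_1)$, where $H_1\subset H_0$ is finite dimensional. Then
$$La_n\to0\quad\text{in }\mathcal C(I,Y), \tag{6.3}$$
because $s\mapsto S(s)Be$ is uniformly continuous from $I$ into $Y$ for each $e\in H_1$. By (3.2), adding $a_n$ to a fixed input changes its trajectory by $o(1)$ in $\mathcal C(I,Y)$, and changes the input by $o(1)$ for $d$.

In particular, the averages of $v$ on the cells of a fine partition define an element of $\mathcal S$ close to $v$. Under (R2) we also use here the continuity of $\varphi(\cdot,x_v)$. We may therefore assume that $v$ is a step function, with value $v_j$ on the cell $I_j$.

Assume (R1), and keep the partition fixed. Given $\delta\in(0,\varepsilon)$, choose for each $j$ finitely many points $e_{ji}\in C\cap H_0$ and convex weights $\theta_{ji}$ such that
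$$\operatorname{dist}(e_{ji},U)<\delta,\qquad\Big\|\sum_i\theta_{ji}e_{ji}-v_j\Big\|_H<\delta.$$
Let $v''$ be equal to $\sum_i\theta_{ji}e_{ji}$ on $I_j$. By (6.1), $L(v''-v)=O(\delta)$ in $\mathcal C(I,Y)$. So for small $\delta$ we have $v''\in\mathcal S$ and $d(v,v'')<\varepsilon/2$. Now divide each $I_j$ into $n$ equal parts, and let $v'$ take the value $e_{ji}$ on a fraction $\theta_{ji}$ of each part. By (6.3), $v'$ has the required properties for large $n$.

Assume (R2), and let $u_v$ take values in $C_\rho$. Fix $\eta\in(0,1)$. Refine the partition so that, on $I_j$, the control $u_v$ stays within $\eta\rho/4$ of a point $e_j\in C_\rho$. Since $e_j\in\overline{\rm co}\,U$ and $H_0$ is dense, there are finitely many $u_{ji}\in U$ and $a_{ji}\in H_0$, and convex weights $\theta_{ji}$, such that
$$\sum_i\theta_{ji}a_{ji}=0,\qquad\|a_{ji}-(1-\eta)(u_{ji}-e_j)\|_H\le\eta\rho/4.$$
Define $v'$ as before, with the values $v_j+a_{ji}$. Then $v'-\varphi(\cdot,x_v)$ stays within $\eta\rho/2$ of the points $(1-\eta)u_{ji}+\eta e_j$, which belong to $C_{\eta\rho}$. By (6.3), for large $n$ we have $v'\in\mathcal S$, $d(v,v')<\varepsilon$ and
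$$\operatorname{dist}(u_{v'}(t),U)\le\eta\,(\rho+\operatorname{diam}C).$$
It remains to take $\eta$ small.

**Step 3: conclusion.** The function $v\mapsto\|v\|_{L^2(I,H)}$ is lower semicontinuous on the complete metric space $\overline{\mathcal S}$. By Baire's theorem, its continuity points are dense.

Let $\tilde v$ be such a point. By Step 2, there are $v_k\in\mathcal S$ with $d(v_k,\tilde v)\to0$ and $\operatorname{dist}(u_{v_k}(t),U)\le1/k$ a.e. They converge weakly in $L^2(I,H)$ and their norms converge, so they converge strongly. Hence $u_{v_k}\to u_{\tilde v}$ in $L^2(I,H)$. Since $U$ is closed, $u_{\tilde v}(t)\in U$ a.e., and the pair $(x_{\tilde v},u_{\tilde v})$ is feasible.

By Step 1, every strict input is a limit of such points for $d$. The corresponding trajectories converge in $\mathcal C(I,X)$, which completes the proof. □
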